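# Beyond the Regular Simplex: Optimal Geometry of Fully Balanced Contrastive Learning with More Classes than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully balanced contrastive learning (FBCL) is known to be minimized by a regular simplex under any class imbalance, provided that the number of classes $K$ and the feature dimension $h$ satisfy $K\le h+1$. We determine its global minimizers beyond this limit. At temperature $\tau=1$, if $h<K\le 10h/9$ or if $K-h$ is a positive divisor of $h$, the features collapse to $K-h$ mutually orthogonal regular simplices of nearly equal sizes. For every temperature, we find all minimizers when $K-h$ is at most a small constant fraction of $K$. Their geometry changes at one explicit temperature $\tau_*\approx0.391$. Above it, the simplices have nearly equal sizes. At and below it, all but one of them are antipodal pairs.

## 1 Introduction

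Supervised contrastive losses (Khosla et al., 2020) are widely used on long-tailed data, where frequent classes can distort the learned geometry. Jeong, Sohn and Lee (2026) showed that this distortion persists for the balanced loss of Zhu et al. (2022). They removed it by giving every class the same total weight among the anchors. Their main theorem states that, for $\tau=1$ and $K\le h+1$, the resulting FBCL loss is minimized exactly when the classes collapse to a regular simplex.

A regular simplex does not exist when $K>h+1$, and they leave this case open. The difficulty is the rank constraint on the Gram matrix, which becomes active and makes the problem nonconvex.

In this paper, we encode the rank constraint by a projection matrix built from the linear dependencies among the class centers. We bound the loss from below in terms of this matrix and determine the cases of equality.

The contributions are the following.

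- We reduce FBCL to a problem about $K$ unit vectors, in every dimension and for all class sizes (Proposition 1).
- We solve this problem in an explicit range for each $\tau\ge1$ (Theorem 1). For $\tau=1$ and $h=1024$, the known range $K\le1025$ grows to all $K\le1137$, together with $K=1152,1280,1536,2048$.
- For every $\tau>0$, we solve it whenever $K-h\le\varepsilon(\tau)K$, and we locate the exact temperature at which the geometry changes (Theorem 2).

## 2 Related Work

**Contrastive learning under class imbalance.** Graf et al. (2021) proved simplex optimality for balanced classes. Behnia and Thrampoulidis (2024), Nguyen et al. (2026) and Vock et al. (2026) study imbalanced classes through convex programs over Gram matrices. Such programs describe the optimum when the dimension is large enough to drop the rank constraint.

**More classes than dimensions.** For cross-entropy, Lu and Steinerberger (2022) treat the limit $K\to\infty$, and Jiang et al. (2024) treat the limit $\tau\to0$. The closest work is Alcala et al. (2026), whose self-dual cross-entropy loss is our class-level objective. For $h+2\le K\le2h$, they minimize it *among configurations whose pairwise inner products are all nonpositive*. They find the two families in Definition 2, at sufficiently high and sufficiently low temperatures depending on $K$. These families, and the observation that temperature chooses between them, are theirs. In the ranges stated below, we prove optimality among *all* configurations, with a single threshold independent of $K$.

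**Energy minimization.** Simplices and cross-polytopes minimize a large class of pair energies (Cohn and Kumar, 2007). Two orthogonal simplices minimize the logarithmic energy of $h+2$ points (Dragnev and Musin, 2023). Our objective is not a pair energy, since it takes a logarithm for each anchor. We take the use of a tight frame in the kernel of the Gram matrix from Bukh and Cox (2020) and Glazyrin and Park (2020).

## 3 Preliminaries

We use the setting of Jeong et al. The features $z_i$ are free unit vectors in $\mathbb R^h$. The batch contains all $K\ge2$ classes, and class $y$ has index set $\mathcal B_y$ of arbitrary size $B_y\ge2$. Throughout,
$$\beta=1/\tau,\qquad r=K-h.$$

**Definition 1 (FBCL loss).** For $i\in\mathcal B_y$, let
$$\ell^{(i)}=\log\Big(\operatorname*{avg}_{j\in\mathcal B_y\setminus\{i\}}e^{\beta z_i\cdot z_j}+\sum_{y'\ne y}\operatorname*{avg}_{j\in\mathcal B_{y'}}e^{\beta z_i\cdot z_j}\Big)-\beta\operatorname*{avg}_{j\in\mathcal B_y\setminus\{i\}}z_i\cdot z_j .$$
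The loss is $\mathcal L_{\rm FBCL}=\frac1K\sum_y\operatorname{avg}_{i\in\mathcal B_y}\ell^{(i)}$.

**Definition 2 (Simplex union).** Let $h+1\le K\le2h$. A *simplex union* consists of $r$ origin-centered regular simplices of unit vectors in mutually orthogonal subspaces, with sizes $n_1,\dots,n_r\ge2$ summing to $K$. It is *balanced* if the sizes differ by at most one. It is *paired* if they are $2,\dots,2,K-2r+2$.

A simplex union spans $\mathbb R^h$. Features that collapse to it have loss
$$\frac1K\sum_{b=1}^r n_b\log\Big(1+(n_b-1)e^{-\beta n_b/(n_b-1)}+(K-n_b)e^{-\beta}\Big).\tag{1}$$

## 4 Representation Geometry with More Classes than Dimensions

Section 4.1 presents the reduction and two matrix inequalities. Section 4.2 gives the explicit result, and Section 4.3 treats every temperature. All proofs are in Appendix B.

### 4.1 Geometric analysis under a rank constraint

For unit vectors $\zeta=(\zeta_1,\dots,\zeta_K)$ in $\mathbb R^h$, let
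$$F(\zeta)=\sum_{i=1}^K\log\sum_{j=1}^Ke^{\beta\zeta_i\cdot\zeta_j}.$$

**Proposition 1 (Class-level reduction).** For all $h$, $K$ and $\tau$, the features minimize $\mathcal L_{\rm FBCL}$ if and only if each class collapses to a point and these points minimize $F$. The minimum loss is $\min F/K-\beta$.

The proof replaces each class by a random representative, an idea used for InfoNCE by Awasthi et al. (2022).

The linear dependencies of a simplex union are spanned by the indicators of its simplices. The projection onto this space has constant diagonal blocks with entries $1/n_b$. For any orthogonal projection $P$ with positive diagonal entries $p_i$, we measure the deviation from this pattern by
$$\Delta_{ij}=p_i+p_j-2|P_{ij}|,\qquad \mathcal D=\sum_{i,j}P_{ij}^2\Delta_{ij}.$$
With $\omega_{ij}=|P_{ij}|/\sqrt{p_ip_j}\in[0,1]$, we have $\mathcal D=\mathcal D_1+\mathcal D_2$, where
$$\mathcal D_1=\sum_{i,j}P_{ij}^2(1-\omega_{ij})(p_i+p_j),\qquad \mathcal D_2=\sum_{i,j}P_{ij}^2\omega_{ij}(\sqrt{p_i}-\sqrt{p_j})^2 .$$
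The next lemma accounts for the fact that simplex sizes are integers.

**Lemma 1 (Rounding).** Let $a\ge2$ be an integer, $\alpha=1/(a+1)$ and $\gamma=1/a$. Let $\Phi$ be convex and $C^1$ on $[0,1]$, with $0<2\kappa_-\le\Phi''\le2\kappa_+$ on $[0,\gamma]$. Assume $a+1>2\kappa_+/\kappa_-$. If $\ell$ is the affine function that agrees with $\Phi$ at $\alpha$ and $\gamma$, then
$$\sum_i\Phi(p_i)\ge\sum_i\ell(p_i)-\theta\mathcal D_1,\qquad\theta=\frac{\kappa_+}{a+1-2\kappa_+/\kappa_-}.$$

At low temperatures we use the following inequality, which is tight for every simplex union.

**Lemma 2 (Rank inequality).** Let $\chi(t)=t^2/(1+t)$. Every real symmetric matrix $G$ with unit diagonal satisfies
$$\sum_{i\ne j}\chi(|G_{ij}|)\ge\dim\ker G .$$

### 4.2 Balanced simplex unions in an explicit range

**Theorem 1.** Let $\tau\ge1$ and $h+1\le K\le2h$. Suppose that $r$ divides $K$, or that $\lfloor K/r\rfloor\ge10\tau$. For all class sizes, $\mathcal L_{\rm FBCL}$ is minimized if and only if the classes collapse to a balanced simplex union. The minimum is given by (1).

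At $\tau=1$, the second condition reads $K\le10h/9$. The case $r=1$, $\tau=1$ recovers the regular simplex and the minimum value of Jeong et al.

### 4.3 Analysis of the temperature

Let $\beta_*$ be the unique positive solution of $e^{-\beta}-1+\beta=\beta^2/4$. In terms of the Lambert function $W$,
$$\tau_*=\frac1{\beta_*}=\frac1{2+2W(1/e)}\approx0.391 .$$

**Theorem 2.** For every $\tau>0$ there is $\varepsilon(\tau)>0$ with the following property. If $1\le K-h\le\varepsilon(\tau)K$, then for all class sizes, $\mathcal L_{\rm FBCL}$ is minimized if and only if the classes collapse to

1. a balanced simplex union, when $\tau>\tau_*$;
2. a paired simplex union, when $\tau\le\tau_*$.

The minimum is given by (1).

The two families differ whenever $r\ge2$ and $K\ge2r+2$, so the threshold is sharp. It compares two ways of creating one linear dependency. To leading order in $1/K$, an antipodal pair adds $2(e^{-\beta}-1+\beta)/K$ to $F$, while a large simplex adds $\beta^2/(2K)$.

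## 5 Discussion

The temperatures $0.07$ and $0.1$ used by Jeong et al. for image classification lie below $\tau_*$. In the range of Theorem 2, FBCL then places $2(r-1)$ classes in antipodal pairs. Any classes can take these positions, regardless of their frequency.

Several cases remain open. We give no explicit value of $\varepsilon(\tau)$ for $\tau<1$. At $\tau=1$, we do not cover $10h/9<K<2h$ when $r$ does not divide $K$. For $K>2h$, which includes their iNaturalist setting, only Proposition 1 applies. We also retain the assumption that the batch contains every class.

## 6 Conclusion

We extended the exact description of the FBCL optimum to a number of classes that exceeds the dimension by a constant fraction. In this range the regular simplex splits into orthogonal regular simplices, and their sizes are decided by whether the temperature exceeds $\tau_*$.

## Appendix A: Notation

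Let $G$ be the Gram matrix of $\zeta$ and $\lambda\le K$ its largest eigenvalue. Put $S=\sum_i\zeta_i$ and $\sigma_i=\zeta_i\cdot S$. Then
$$\sum_i\sigma_i=|S|^2,\qquad\|\sigma\|^2\le\lambda|S|^2.$$
With $g(t)=e^{\beta t}-1-\beta t$ and $K'=K+g(1)$, we have $F=\sum_i\log R_i$, where
$$R_i=K'+\beta\sigma_i+E_i,\qquad E_i=\sum_{j\ne i}g(G_{ij}).$$
Note that $g(t)\ge g(-|t|)\ge0$.

For $p\in[0,1)$, write $x=p/(1-p)$ and define
$$\varphi(p)=\frac{g(-x)}x=\beta-\int_0^\beta e^{-tx}\,dt,\qquad\rho(p)=K'+\varphi(p).$$
In a simplex union, a vertex of a simplex of size $n$ has $R_i=\rho(1/n)$. Differentiation gives
$$\varphi'(p)=(1+x)^2\!\int_0^\beta\! te^{-tx}dt,\qquad\varphi''(p)=(1+x)^3\!\int_0^\beta\! t\,(2-t(1+x))e^{-tx}dt.\tag{2}$$

Set $a=\lfloor K/r\rfloor$, $\alpha=1/(a+1)$ and $\gamma=1/a$. When applying Lemma 1, we take $\Phi=\log\rho$ on $[0,\gamma]$, continued by its tangent line. Let $F_{\rm bal}$ be the value of $F$ at a balanced union. Since $\ell$ is affine, $\sum_i\ell(p_i)=F_{\rm bal}$ whenever $\sum_ip_i=r$.

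The vectors $v\in\mathbb R^K$ with $\sum_jv_j=0$ and $\sum_jv_j\zeta_j=0$ form a space of dimension at least $r-1$. Let $V$ be spanned by $\mathbf 1$ and an $(r-1)$-dimensional subspace of it. Writing $\bar v$ for the mean of the entries of $v$, we have
$$\dim V=r,\qquad \sum_jv_j\zeta_j=\bar v\,S\quad\text{for all }v\in V.\tag{3}$$

## Appendix B: Theoretical framework and proofs

### B.1 Reduction to class centers (Proposition 1)

For $i\in\mathcal B_y$, let $m_i\le1$ be its average inner product with its positives. Let $N_i>0$ be the sum over $y'\ne y$ in Definition 1. Choose $W_y$ uniformly among the features of class $y$, independently for each class. Convexity of the exponential and concavity of the logarithm give
$$\ell^{(i)}\ge\log(1+e^{-\beta m_i}N_i)\ge\log(1+e^{-\beta}N_i)\ge\mathbb E\log\Big(1+e^{-\beta}\sum_{y'\ne y}e^{\beta z_i\cdot W_{y'}}\Big).$$
Averaging yields $\mathcal L_{\rm FBCL}\ge\mathbb EF(W)/K-\beta$. The inequality is strict unless every $m_i=1$, that is, unless the classes collapse. Features collapsed to $\zeta$ have loss $F(\zeta)/K-\beta$. ∎

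A minimizer of $F$ exists by compactness. For Theorems 1 and 2 it therefore suffices to show that every minimizer of $F$ has the stated form.

### B.2 The rounding inequality (Lemma 1)

Let $\Psi=\ell-\Phi$. We claim that any $x_j\in[0,1]$ with $\sum_jx_jp_j=1$ satisfy
$$\sum_jx_j\Psi(p_j)\le\theta\sum_jx_j(1-x_j)p_j^2.\tag{4}$$
Given the claim, take $x_j=\omega_{ij}^2$, multiply by $p_i$ and sum over $i$. Since $\sum_ip_i\omega_{ij}^2=1$, we obtain
$$\sum_j\Psi(p_j)\le\theta\sum_{i,j}P_{ij}^2\,\frac{p_i+p_j}2\,(1-\omega_{ij}^2)\le\theta\mathcal D_1,$$
which is the lemma.

To prove (4), set
$$\Lambda=\theta/\kappa_-,\qquad w_j=\frac{x_j}{1+\Lambda(1-x_j)},\qquad N=\sum_jw_j,\qquad d=\sum_j(x_j-w_j)\ge0.$$
A sum $Y$ of independent Bernoulli$(w_j)$ variables is an integer, so $\mathbb E(Y-a)(Y-a-1)\ge0$. Together with $x_j-w_j\ge\frac\Lambda{1+\Lambda}w_j(1-w_j)$, this gives
$$d\ge\frac{\Lambda}{1+\Lambda}(N-a)(a+1-N),\qquad\text{where }\ \frac\Lambda{1+\Lambda}=\frac{\kappa_+\alpha}{\kappa_--\kappa_+\alpha}.\tag{5}$$

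Let $s$ be the point of $[\alpha,\gamma]$ nearest to $1/N$. For all $p\in[0,1]$,
$$\Psi(p)\le\Psi(s)+\Psi'(s)(p-s)-\kappa_-(s-p)_+^2 .$$
Minimizing a quadratic in $p$ also gives
$$x_j(s-p)_+^2+\Lambda x_j(1-x_j)p^2\ge s^2(x_j-w_j).$$
Hence the left side of (4) minus its right side is at most
$$\big[N\Psi(s)+\Psi'(s)(1-sN)\big]+d\big[\Psi(s)-s\Psi'(s)-\kappa_-s^2\big].$$

The second bracket is nondecreasing in $s$, and $-\Psi'(\gamma)\le\kappa_+\alpha\gamma$. So it is at most $-\gamma^2(\kappa_--\kappa_+\alpha)<0$.

If $N\notin[a,a+1]$, the first bracket is nonpositive. Otherwise it equals $N\Psi(1/N)$. The bound $\Psi(p)\le\kappa_+(p-\alpha)(\gamma-p)$ on $[\alpha,\gamma]$ shows that this is at most $\kappa_+\alpha\gamma^2(N-a)(a+1-N)$. Now (5) proves (4). ∎

### B.3 Weighted projections and the rank inequality (Lemma 2)

The following rescaling is in the spirit of Lewis (1978).

**Lemma 3.** Let $V\subset\mathbb R^K$ be any subspace and let $c:[0,1]\to(0,\infty)$ be continuous. There is an orthogonal projection $P$ with range $D^{-1/2}V$, where $D=\operatorname{diag}(c_i)$ and $c_i=c(P_{ii})$. The matrix $X=D^{1/2}PD^{1/2}$ has all its rows in $V$, and $T=XD^{-1}$ is an oblique projection onto $V$.

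*Proof.* Map $p\in[0,1]^K$ to the diagonal of the orthogonal projection onto $\operatorname{diag}(c(p_i))^{-1/2}V$. This map is continuous, so it has a fixed point by Brouwer's theorem. The other statements follow directly. ∎

*Proof of Lemma 2.* Apply Lemma 3 to $\ker G$ with $c(p)=2-p$. For $z\in[0,1]$ and $t\ge0$, the AM–GM inequality gives
$$\chi(t)\ge zt-\chi^*(z),\qquad\chi^*(z)=(1-\sqrt{1-z})^2.$$
The power series of $\chi^*(z)/z^2$ has nonnegative coefficients, and its value at $X_{ii}=p_i(2-p_i)$ is $c_i^{-2}$. Since $|X_{ij}|\le\sqrt{X_{ii}X_{jj}}$, Cauchy–Schwarz gives $\chi^*(|X_{ij}|)\le X_{ij}^2/(c_ic_j)=P_{ij}^2$. Using $XG=0$,
$$\sum_{i\ne j}\chi(|G_{ij}|)\ge-\sum_{i\ne j}(X_{ij}G_{ij}+P_{ij}^2)=\sum_i\big[p_i(2-p_i)-p_i(1-p_i)\big]=\operatorname{tr}P.\qquad∎$$

**Lemma 4 (Equality).** Let $P$ come from Lemma 3 with $V$ as in (3). Then all $p_i>0$. Suppose that $\mathcal D=0$, $S=0$ and $F\le F_{\rm bal}$. Suppose also that either

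- all $p_i$ equal $\gamma$, or
- $\Phi''>0$ on $[0,\gamma]$ and $\sum_i\Phi(p_i)\le F_{\rm bal}$.

Then $\zeta$ is a balanced union.

*Proof.* The range of $P$ contains the positive vector $D^{-1/2}\mathbf1$, so $p_i>0$. The rows $v_i$ of $P$ satisfy $v_i\cdot v_j=P_{ij}$ and $\Delta_{ij}=\min_\pm\|v_i\pm v_j\|^2$. Thus any two rows are orthogonal or equal up to sign. The positive vector excludes opposite rows. So $P$ consists of $r$ constant blocks with entries $1/n_b$.

Under the second alternative, $\Phi(1/n)\ge\ell(1/n)$ for positive integers $n$, with equality only for $n\in\{a,a+1\}$. Hence the block sizes are balanced under either alternative.

The weights $c_i$ are constant on blocks, so $V$ contains the block indicators. By (3), each block of centers sums to zero. The off-diagonal entries in row $i$ of $G$ therefore sum to $-1$ inside its block and to $0$ outside. Jensen's inequality on these two sets gives $R_i\ge\rho(1/n_b)$. Equality in every row forces a simplex union. ∎

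### B.4 The explicit range (Theorem 1)

Here $\beta\le1$. Let $P$ be the orthogonal projection onto $V$. Then $P\mathbf1=\mathbf1$, and $P_{ij}^2\le p_i(1-p_i)\le1/4$ for $i\ne j$. For $z<1$, define
$$H(z)=(1-z)\log(1-z)+z=z^2k(z),\qquad k(z)=\int_0^1\frac{1-u}{1-uz}\,du .$$
The function $k$ is increasing and convex, and $k(z)=\sum_{n\ge0}\frac{z^n}{(n+1)(n+2)}$ for $|z|<1$.

**Step 1: a bound for one row.** Fix $s\in(0,1/2]$ and put
$$x=\frac s{1-s},\qquad\eta=1-e^{-\beta x},\qquad c=c(s)=\frac\eta s .$$
Then $c(1-s)\le\beta$. Also $c\le4\beta/(2+\beta)\le4/3$, because $1-e^{-u}\le2u/(2+u)$ and $x\le1$.

Let $k_s(t)=k(ct)$ on $[0,1/2]$, continued to $[0,1]$ by its tangent line. We claim that $\mu(t)=(1-t)k_s(t)$ is concave. It is $C^1$, and it is clearly concave on $[1/2,1]$. On $[0,1/2]$, with $z=ct\le2/3$,
$$-\frac{\mu''(t)}c=\sum_{n\ge0}\frac{n+1}{n+3}\Big(1-c\,\frac{n+2}{n+4}\Big)z^n\ge\frac19+\frac z{10}-\frac{z^5}{3(1-z)}>0 .$$
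This proves the claim. In particular,
$$-\mu'(s)\ge-\mu'(0)=\frac12-\frac c6\ge\frac{6-\beta}{6(2+\beta)}>e^{-\beta}\,\frac{3+\beta}6\ge e^{-\beta}k(\beta e^{-\beta}).\tag{6}$$
The last two steps use $e^\beta\ge1+\beta+\beta^2/2$ and $k(z)\le\frac12+\frac z{6(1-z)}$.

Write $p=p_i$ and $w=c(p-s)e^{-\beta}\le\beta e^{-\beta}$. The numbers $\pi_j=1-cP_{ij}$ for $j\ne i$ and $\pi_i=e^\beta(1-w)$ are positive and sum to $\rho(s)$. Jensen's inequality and (3) give
$$\begin{aligned}\rho(s)\log\frac{R_i}{\rho(s)}&\ge\sum_j\pi_j(\beta G_{ij}-\log\pi_j)\\&=\beta\Big(1-\frac cK\Big)\sigma_i+\beta(cp-1)+c(1-s)-\sum_{j\ne i}H(cP_{ij})-c^2(p-s)^2e^{-\beta}k(w).\end{aligned}$$
Since $\sum_{j\ne i}P_{ij}^2=p(1-p)$,
$$\sum_{j\ne i}H(cP_{ij})\le c^2p\,\mu(p)-c^2\sum_{j\ne i}P_{ij}^2\big[k_s(p)-k_s(|P_{ij}|)\big].$$

Let $f(p)=\beta(cp-1)+c(1-s)-c^2p\mu(p)$. From $H(\eta)=\eta-\beta x(1-\eta)$ and $H'(\eta)=\beta x$, we get $f(s)=0$ and $f'(s)=H(\eta)/s^2=\rho'(s)$. Concavity of $\mu$ then gives
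$$f(p)\ge\rho'(s)(p-s)-c^2\mu'(s)(p-s)^2.$$
By (6), there is $\nu_s>0$ such that
$$\begin{aligned}\log R_i\ge{}&\log\rho(s)+\frac{\rho'(s)}{\rho(s)}(p_i-s)+\nu_s(p_i-s)^2+\beta u(s)\sigma_i\\&+\frac{c^2}{\rho(s)}\sum_{j\ne i}P_{ij}^2\big[k_s(p_i)-k_s(|P_{ij}|)\big],\end{aligned}\tag{7}$$
where $u(s)=(1-c/K)/\rho(s)>0$.

**Step 2: summing the rows.** We apply (7) with a value $s_i$ that is a nondecreasing function of $p_i$. Suppose that $c$ and $c^3/\rho$ are nondecreasing on the values used, and that $c^3/\rho\ge W_0$ on them.

Take $i\ne j$ with $p_i\ge p_j$, and let $t=|P_{ij}|\le p_i$. Put $W_i=c(s_i)^3k'(c(s_i)t)/\rho(s_i)$, so that $W_i\ge W_j\ge W_0/6$. By convexity of $k_s$, this pair contributes to the last sums in (7) at least
$$t^2\big[W_i(p_i-t)+W_j(p_j-t)\big]\ge W_0t^2\Delta_{ij}/6.$$
These sums therefore total at least $W_0\mathcal D/12$.

**Step 3: $r$ divides $K$.** Take all $s_i=\gamma=r/K$. The terms linear in $p_i-\gamma$ cancel, so
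$$F\ge F_{\rm bal}+\nu_\gamma\sum_i(p_i-\gamma)^2+\beta u(\gamma)|S|^2+W_0\mathcal D/12 .$$
Lemma 4 applies to every minimizer.

**Step 4: $r$ does not divide $K$, and $a\ge10/\beta$.** Now $K\ge21$ and $\gamma\le\beta/10$. Take $s_i=\min(p_i,\gamma)$. On $[0,\gamma]$ we have
$$x\le1/9,\qquad c\le10/9,\qquad K'\le\rho\le K'+1/18.$$
Since $c=(1+x)\int_0^\beta e^{-tx}dt$, we have $\frac d{dx}\log c\ge0.9-\beta/2\ge0.4$. Also $\frac d{dx}\log\rho\le1/42$. So Step 2 applies with $W_0=\beta^3/K'$. With $u_i=u(s_i)$, it gives
$$F\ge\sum_i\Phi(p_i)+\beta\,u\cdot\sigma+\frac{\beta^3}{12K'}\mathcal D.\tag{8}$$

We first bound the middle term. Since $Ku(s)=1-(e^\beta-1+\eta)/\rho\in(0,1)$,
$$K|u'|\le\frac{\max(\eta',\rho')}{K'}\le\frac{100}{81}\cdot\frac\beta{K'}.$$
The bounds on $c$ and $\rho$ give $K'\bar u\ge0.94$. The vector $(I-P)u$ is the antisymmetric matrix $(P_{ij}(u_i-u_j))$ applied to $\mathbf1$. The squared operator norm of an antisymmetric matrix is at most half its squared Frobenius norm. Hence
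$$\|(I-P)u\|^2\le\frac K2\sum_{i,j} P_{ij}^2(u_i-u_j)^2.$$
By (3), $u\cdot\sigma=\bar u|S|^2+\sigma\cdot(I-P)u$. Using $\|\sigma\|^2\le K|S|^2$ and minimizing over $|S|$,
$$\beta\,u\cdot\sigma\ge-\frac{\beta K^2}{8\bar u}\sum_{i,j} P_{ij}^2(u_i-u_j)^2\ge-0.205\,\frac{\beta^3}{K'}\sum_{i,j} P_{ij}^2(s_i-s_j)^2 .$$
Each $(s_i-s_j)^2$ is at most both $\gamma(p_i+p_j)$ and $4\gamma(\sqrt{p_i}-\sqrt{p_j})^2$. So the last sum is at most $\gamma(\mathcal D_1+4\mathcal D_2)$.

We next bound the first term of (8). Let $e_0=\beta^2(1-\beta/3)$. On $[0,\gamma]$, (2) gives
$$e_0\le(1+x)^3(1-x)^2e_0\le\varphi''\le(1+x)^3e_0\le1.372\,e_0,\qquad\varphi'^2/\rho\le0.028\,e_0 .$$
Thus $0.96\,e_0\le K'\Phi''\le1.372\,e_0$. Lemma 1 applies with
$$\theta\le\frac{0.686\,e_0}{K'(a-2)}\le0.0686\Big(1-\frac{2\beta}{15}\Big)\frac{\beta^3}{K'}.$$

Substituting both bounds into (8),
$$F\ge F_{\rm bal}+\frac{\beta^3}{K'}\Big(\frac{\mathcal D}{12}-0.080\,\mathcal D_1-0.082\,\mathcal D_2\Big).$$
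As $1/12>0.083$, a minimizer has $\mathcal D=0$. Then $Pu=u$, and (8) becomes $F\ge\sum_i\Phi(p_i)+\beta\bar u|S|^2$. Lemma 1 forces $S=0$, and Lemma 4 finishes the proof. ∎

### B.5 Two estimates for Theorem 2

From now on $\beta$ is fixed. The constants $C,\delta>0$ depend only on $\beta$ and may change between occurrences. We use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Define
$$\psi(t)=\frac{g(-t)}{\chi(t)}=\beta^2(1+t)\int_0^1(1-u)e^{-\beta tu}\,du,\qquad A=\psi(1)=2g(-1).$$
Then $\psi(0)=\beta^2/2$ and $\psi'(0)=\frac{\beta^2}2(1-\beta/3)$. For $t>0$, the ratio $\psi(t)/\beta^2$ strictly decreases in $\beta$. So $A\le\beta^2/2$ exactly when $\beta\ge\beta_*$. Evaluating at $\beta=2$ and $\beta=3$ shows that $2<\beta_*<3$.

**Lemma 5.** The following bounds hold on $[0,1]$.

- If $\beta<\beta_*$, then $\psi(t)\ge\beta^2/2+\delta t$.
- If $\beta=\beta_*$, then $\psi(t)\ge A+\delta t(1-t)$.
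- If $\beta>\beta_*$, then $\psi(t)\ge A+\delta(1-t)$.

*Proof.* Let $\beta\ge\beta_*$ and $f(t)=t^2(\psi(t)-A)$. Then $f'''(t)=\beta^2e^{-\beta t}(3-\beta(1+t))$, and $f''>0$ just to the right of $0$. So $f''$ has at most one positive zero. Since $f(0)=f'(0)=f(1)=0$, Rolle's theorem shows that $f>0$ on $(0,1)$ and $f'(1)<0$. With the values of $\psi(0)$ and $\psi'(0)$, this proves the last two bounds. The first follows from the second, monotonicity in $\beta$, and $\psi'(0)>0$. ∎

**Lemma 6.** If $h<K\le2h$, every minimizer has $|S|\le C\sqrt K$ and $\lambda\le C\sqrt K$.

*Proof.* A random variable $Y\in[-1,1]$ satisfies $\log\mathbb Ee^{\beta Y}\ge\beta\,\mathbb EY+\delta\operatorname{Var}Y$, and we may take $\delta\le\beta/2$. Apply this to a uniformly random entry of each row of $G$, and compare with any simplex union. This gives
$$C\ge F-K\log K\ge\frac\beta{2K}|S|^2+\frac\delta K\|G\|_F^2.\qquad∎$$

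### B.6 Balanced unions are optimal above the critical temperature

Let $\beta<\beta_*$ and let $\zeta$ be a minimizer. We assume that $a$, and hence $K$, is large in terms of $\beta$.

**Step 1: a minorant of the potential.** By Lemma 5, we can choose a small $t_0>0$ such that $\psi'>0$ on $[0,t_0]$ and $\psi\ge\psi(t_0)=:A'$ on $[t_0,1]$. For $t\ge0$, put
$$\Gamma(t)=\chi(t)\,\psi(\min(t,t_0)).$$
Then $\Gamma(t)\le g(-t)$ on $[0,1]$, and for all $t\ge0$,
$$\Gamma(t)\ge\frac{\beta^2}2\chi(t)+\delta\frac{t^3}{(1+t)^2}.\tag{9}$$
The right side of (9) is convex.

The quantity $t\Gamma'/\Gamma$ is smooth near $0$, with expansion $2-\beta t/3+O(t^2)$. It jumps down at $t_0$ and equals $2-t/(1+t)$ afterwards. For small $t_0$ it is therefore decreasing, with values in $(1,2]$. Hence at each $t>0$, the function $\Gamma$ is touched from above by a power function with exponent in $(1,2]$.

Let $\Gamma^*(z)=\sup_{t\ge0}(zt-\Gamma(t))$, which is continuous on $[0,A']$. For $0<z<A'$, the supremum is attained at some $t>0$. The conjugate of the power function at that $t$ touches $\Gamma^*$ from below at $z$, and has exponent at least $2$. It follows that $\Gamma^*$ is strictly convex, and that $\hat k(z)=\Gamma^*(z)/z^2$ satisfies
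$$\hat k(z)\le\sqrt{\hat k(z_1)\hat k(z_2)}\qquad\text{whenever }z\le\sqrt{z_1z_2}.\tag{10}$$
For small $z$, we have $\Gamma^*(z)=H(z/\beta)$, with $H$ as in B.4.

Let $\xi(p)$ be the unique maximizer of $pz-(1-p)\Gamma^*(z)$ on $[0,A']$. It is continuous in $p\in[0,1]$, and it equals $\beta(1-e^{-\beta x})$ for small $p$. In this subsection, define
$$c(p)=\frac{\xi(p)}p,\qquad\hat\varphi(p)=\xi(p)-\frac{1-p}p\,\Gamma^*(\xi(p)).$$
Both extend continuously to $[0,1]$, and $c>0$. Near $0$, the function $c$ is smooth and $\hat\varphi=\varphi$. Testing the maximum with the slope of the right side of (9) at $x$ gives
$$\hat\varphi(p)\ge\beta^2p/2+\delta p^2.\tag{11}$$

**Step 2: a bound for one row.** Apply Lemma 3 with this $c$ and the space $V$ of (3). Put
$$d_{ij}=c_i^2\hat k(X_{ii})-c_ic_j\hat k(|X_{ij}|),\qquad e_i=\sum_jP_{ij}^2d_{ij}.$$
Sum the inequality $g(G_{ij})\ge-X_{ij}G_{ij}-\Gamma^*(|X_{ij}|)$ over $j\ne i$. By (3) and $X\mathbf1=Tc$,
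$$R_i\ge K'+\hat\varphi(p_i)+e_i+\big(\beta-(Tc)_i/K\big)\sigma_i.\tag{12}$$
By (10), $d_{ij}+d_{ji}\ge0$ for all pairs.

Fix a small $p_0>0$. Call $i$ *light* if $p_i\le p_0$, and let $M$ be the number of other indices. Two light indices satisfy
$$d_{ij}+d_{ji}\ge\delta\Delta_{ij},\qquad d_{ij}^2\le C\Delta_{ij}.\tag{13}$$
For the first bound, expand $\hat k$ in its power series. Every term contributes a nonnegative amount. The linear term contributes a positive multiple of
$$\Big(\sqrt{c_i^3p_i}-\sqrt{c_j^3p_j}\Big)^2+2(c_ic_j)^{3/2}\big(\sqrt{p_ip_j}-|P_{ij}|\big).$$
This is at least $\delta\Delta_{ij}$, because $t\mapsto t\,c(t^2)^{3/2}$ has positive derivative near $0$. The second bound follows from smoothness, since $|p_i-p_j|$ and $\big|p_i-|P_{ij}|\big|$ are $O(\sqrt{\Delta_{ij}})$.

Let $\mathcal T=\mathcal D+M$. The pairs with a non-light index have $\sum P_{ij}^2\le2M$. Hence
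$$\sum_ie_i^2\le\sum_{i,j}P_{ij}^2d_{ij}^2\le C\mathcal T.$$
Call a vector $f=(f(p_i))_i$ *tame* if the function $f$ is bounded by $C$ on $[0,1]$ and $C$-Lipschitz on $[0,p_0]$. Since $T\mathbf1=\mathbf1$, we have $(f-Tf)_i=\sum_jT_{ij}(f_i-f_j)$. So tame vectors satisfy
$$\sum_{i,j}P_{ij}^2(f_i-f_j)^2\le C\mathcal T,\qquad\|f-Tf\|^2\le CK\mathcal T.\tag{14}$$

**Step 3: taking logarithms.** Let $w_i=1/(K'+\hat\varphi(p_i))$ and $u_i=w_i(\beta-(Tc)_i/K)$. The operator norm of $T$ is bounded, so $|u_i|\le C/K$. From (12) and Lemma 6,
$$F\ge\sum_i\log(K'+\hat\varphi(p_i))+w\cdot e+u\cdot\sigma-\frac C{K^2}\big(\mathcal T+\lambda|S|^2\big).$$
We bound the first three terms in turn.

Since $\varphi''(0)>0$, we have $\delta/K\le(\log\rho)''\le C/K$ on $[0,p_0]$. So $\log\rho\ge\Phi$ there. For $p>p_0$, compare (11) with $\Phi(p)\le\log K'+p(\beta^2/2+C\gamma)/K'$. For large $a$, this gives
$$\sum_i\log(K'+\hat\varphi(p_i))\ge\sum_i\Phi(p_i)+\delta M/K.$$

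The vector $K^2(w-\mathbf1/K)$ is tame. Write $\mathcal D_{\rm light}\ge\mathcal D-4M$ for the contribution of light pairs to $\mathcal D$. By (13), (14) and Cauchy–Schwarz,
$$w\cdot e=\frac14\sum_{i,j}P_{ij}^2\big[(w_i+w_j)(d_{ij}+d_{ji})+(w_i-w_j)(d_{ij}-d_{ji})\big]\ge\frac\delta K\mathcal D_{\rm light}-\frac C{K^2}\mathcal T .$$

The vectors $c$ and $f_i=\beta K^2(w_i-1/K)-Kw_ic_i$ are tame. By (14), $u$ is within distance $C\sqrt{K\mathcal T}/K^2$ of $\beta\mathbf1/K+Tf/K^2$. This last vector lies in $V$ and has mean $\beta/K+O(K^{-2})$. By (3),
$$u\cdot\sigma\ge\Big(\frac\beta K-\frac C{K^2}\Big)|S|^2-\frac{C\sqrt{K\lambda\mathcal T}}{K^2}|S|\ge\frac\beta{2K}|S|^2-\frac{C\lambda}{K^2}\mathcal T.$$

Since $\lambda\le C\sqrt K$, these estimates combine to
$$F\ge\sum_i\Phi(p_i)+\frac\delta K\big(\mathcal T+|S|^2\big).$$
Lemma 1 gives $\sum_i\Phi(p_i)\ge F_{\rm bal}-C\mathcal D/(aK)$. For large $a$, minimality forces $\mathcal T=0$ and $S=0$. Lemma 4 proves part 1 of Theorem 2. ∎

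### B.7 Paired unions are optimal at and below the critical temperature

Let $\beta\ge\beta_*$. It suffices to show that, in any sequence of minimizers with $r/K\to0$, all but finitely many are paired unions.

Let $b=\beta^2/2-A\ge0$ and $q(t)=g(t)-A\chi(|t|)$, so that $q(t)=bt^2+O(|t|^3)$. For $t\ge0$ we have $g(t)-g(-t)\ge\beta^3t^3/3$. With Lemma 5, this gives on $[-1,1]$
$$q(t)\ge\delta|t|^3(1+t),\qquad\text{and}\qquad q(t)\ge\delta t^2(1+t)\ \text{ if }b>0.\tag{15}$$
Sums over $t$ below run over the off-diagonal entries of $G$.

**Step 1: removing the logarithm.** A paired union has
$$\sum_i(R_i-K')=(r-1)A+\psi\Big(\frac1{K-2r+1}\Big).\tag{16}$$
So the minimizer satisfies $K'(F-K\log K')\le(r-1)A+\beta^2/2+o(1)$.

Let $\bar E_i=\min(E_i,\beta^2)$. Using $R_i\ge K'+\beta\sigma_i+\bar E_i$ and Lemma 6,
$$K'(F-K\log K')\ge\frac\beta2|S|^2+\Big(1-\frac CK\Big)\sum_i\bar E_i .$$
Thus $\sum_i\bar E_i=O(r)$, and dropping the factor $1-C/K$ costs $o(1)$.

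Suppose that $M$ rows have $E_i>\beta^2$. Deleting these rows and the corresponding columns leaves nullity at least $r-M$. Lemma 2 gives $\sum_i\bar E_i\ge\beta^2M+A(r-M)$. Hence $(\beta^2-A)M\le b+o(1)$, which forces $M=0$. We conclude that
$$\frac\beta2|S|^2+\sum g(t)\le(r-1)A+\frac{\beta^2}2+o(1).\tag{17}$$
Applying Lemma 2 to $G$ then gives
$$\frac\beta2|S|^2+\sum q(t)\le b+o(1).\tag{18}$$

**Step 2: finding the pairs.** Choose $\epsilon\to0$ so slowly that $r/\epsilon^2=o(K)$. If $b=0$, require also that $\sum q(t)=o(\epsilon)$. Call an entry *small* if $|t|\le\epsilon$, and *large* otherwise.

By (17), $\sum t^2=O(r)$, so there are $o(K)$ large entries. Since $\sum t=|S|^2-K$, the small entries sum to $-K+o(K)$. Therefore
$$0\le\sum_{\rm small}(t+1/K)^2=\sum_{\rm small}t^2-1+o(1).\tag{19}$$
If $b>0$, then (18) and (19) give $\sum_{\rm small}t^2\to1$ and $\sum_{\rm large}q(t)\to0$. For both $b>0$ and $b=0$, (15) now yields
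$$\sum_{t\le-1/2}(1+t)\to0,\qquad\sum_{\text{large},\ t>-1/2}t^2\to0,\qquad\sum_{\rm small}|t|^3\to0 .$$

The entries at most $-1/2$ form a matching, because two in one row would produce an off-diagonal entry near $1$. Let the matching have $m$ pairs. Then
$$\sum g(t)=mA+\frac{\beta^2}2\sum_{\rm small}t^2+o(1).$$
By (17) and (19), $m\le r-1$. Moreover, $m=r-1$ implies $\sum_{\rm small}t^2\to1$.

Let $G^*$ be the Gram matrix of $m$ antipodal pairs on the matching and a regular simplex on the other indices, all mutually orthogonal. If $\sum_{\rm small}t^2\to1$, the estimates above and $m=o(K)$ give $\|G-G^*\|_F\to0$.

The matrix $G^*$ has $m+1$ zero eigenvalues, and its other eigenvalues are at least $1$. For $b>0$, Weyl's inequality therefore gives $r\le m+1$. In this case we have shown that
$$m=r-1,\qquad\|G-G^*\|_F\to0.\tag{20}$$

**Step 3: the critical case.** Let $b=0$. To obtain (20), we need only show that $m\ge r-1$. Put
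$$Q=K\sum q(t),\qquad x_i=R_i-K',\qquad J(x)=K\big(x-K'\log(1+x/K')\big)\ge0.$$
The $x_i$ are bounded by Step 1. On bounded sets, $J(x)\to x^2/2$ and $J''$ is bounded. Also $J(0)=J'(0)=0$.

We have $KK'(F-K\log K')=K\sum_ix_i-\sum_iJ(x_i)$. A paired union has $x_i=A/2$ on its $2(r-1)$ paired vertices. Comparing with it, and using (16) and Lemma 2, gives
$$\beta K|S|^2+Q-\sum_iJ(x_i)\le\psi'(0)-2(r-1)J(A/2)+o(1).\tag{21}$$

Let $e_i$ be the part of $E_i$ that comes from entries outside the matching. Hölder's inequality and (15) give $\sum_ie_i^{3/2}\le CQ/\sqrt K$. As the $e_i$ are bounded, it follows that
$$\sum_ie_i^2\le CQ/\sqrt K,\qquad\sum_{\rm matched}e_i\le C(m/K)^{1/3}Q^{2/3}=o(1+Q).$$
The matching entries satisfy $\sum(1+t)\le CQ/K$. So the sum $U$ of all matched centers has $|U|^2\le CmQ/K$, and
$$\Big|\sum_{\rm matched}\sigma_i\Big|=|S\cdot U|\le|S|^2+CmQ/K.$$

On unmatched rows, $x_i=\beta\sigma_i+e_i$. On a row with matching entry $t$, we have $x_i=A/2+\beta\sigma_i+e_i+O(1+t)$. Expand $J$ to first order at $0$ and at $A/2$, respectively, with quadratic remainders. Since $\|\sigma\|^2\le C\sqrt K|S|^2$, we obtain
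$$\sum_iJ(x_i)\le2mJ(A/2)+o\big(1+Q+K|S|^2\big).$$
Now (21) gives $2(r-1-m)J(A/2)\le\psi'(0)+o(1)$. However, $2J(A/2)\to A^2/4$. This exceeds $\psi'(0)=A(1-\beta/3)$, because $A=\beta^2/2$ and $\beta>2$. Hence $m\ge r-1$, and (20) holds.

**Step 4: from approximate to exact.** By (20), $G^*$ is the Gram matrix of a paired union. Let $N=G-G^*$, and let $R_i^*$ and $F^*$ be the values at $G^*$. Let $U_1,\dots,U_{r-1}$ be the sums of the centers $\zeta_i$ over the pairs. Put
$$U=\sum_{l\ge1}U_l,\qquad U_0=S-U,\qquad v=\sum_{l\ge1}|U_l|^2,$$
so that $|U|^2\le rv$.

Write $G$ in blocks with respect to $\ker G^*\oplus\operatorname{range}G^*$. The block $G_{11}$ has size $h$, and $G_{11}\succeq(1-o(1))I$. Since $\operatorname{rank}G\le h$, its Schur complement vanishes, so $G_{00}=N_{01}G_{11}^{-1}N_{10}$. Taking traces,
$$v\le2\operatorname{tr}G_{00}\le(1+o(1))\|N\|_F^2.\tag{22}$$

Next, write $R_i-R_i^*=\beta L_i+Q_i$, where
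$$L_i=\sum_je^{\beta G^*_{ij}}N_{ij},\qquad Q_i=\sum_je^{\beta G^*_{ij}}g(N_{ij})\ge0.$$
The matching entries of $N$ equal $|U_l|^2/2$, so their squares sum to $O(\|N\|_F^4)$. All other off-diagonal entries of $G^*$ tend to $0$. Hence $\sum_iQ_i=(\beta^2/2+o(1))\|N\|_F^2$.

On pair $l$, we have $L_i=\sigma_i-(1-e^{-\beta})\zeta_i\cdot U_l$. On the other indices, $L_i=\sigma_i-\eta_0\,\zeta_i\cdot U_0$ for a common number $\eta_0=O(1/K)$. The ratio $K/R_i^*=1+O(1/K)$ is constant on the matched indices and on the unmatched indices. Since $r=o(K)$,
$$\sum_i\frac K{R_i^*}L_i\ge(1-o(1))|S|^2-(1+o(1))v .$$
By Lemma 6 and (22), $\frac1K\sum_i(L_i^2+Q_i^2)=o(|S|^2+\|N\|_F^2)$. Applying $\log(1+z)\ge z-z^2$ to each row and using (22), we obtain
$$0\ge K(F-F^*)\ge(\beta-o(1))|S|^2+\Big(\frac{\beta^2}2-\beta-o(1)\Big)\|N\|_F^2 .$$
Since $\beta>2$, we have $N=0$ for all sufficiently late terms of the sequence. This proves part 2 of Theorem 2. ∎
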